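# Sensor Quantization Beyond Sector Conditions: Attractor Estimates That Are Tight at Generic Points of the Stability Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Krasovskii solutions of linear state feedback loops whose sensors truncate to a uniform grid. Ferrante, Gouaisbaut and Tarbouriech gave matrix inequalities that certify a compact, uniformly globally asymptotically stable (UGAS) set for such loops. We extend their theorem, without enlarging the matrix inequality, by means of a Lyapunov function that contains a periodic primitive of the quantization ripple.

We then prove matching lower bounds. Suppose that one simple pair of closed-loop eigenvalues, seen by every sensor, has decay rate $\zeta\to0$, while the other eigenvalues stay stable. The smallest UGAS set has radius of order $\zeta^{-1}$, of order $\zeta^{-2/3}$, or bounded, according as an explicit number $\gamma$ is positive, zero (under a nondegeneracy condition), or negative. The new certificate has the right order in all three cases and the right constant in the first. Every estimate based only on the sector conditions loses a factor of at least two in the first case and, apart from a degenerate situation, an unbounded factor in the others. A generic simple real eigenvalue is treated as well.

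**Keywords:** quantization, Krasovskii solutions, linear matrix inequalities, averaging.

## 1. Introduction

A quantized sensor cannot distinguish small states from zero. Static feedback from such sensors can therefore only steer an unstable plant to a neighborhood of the origin, and the size of that neighborhood measures the quality of the loop.

The usual estimates regard the quantization error as a bounded disturbance; see, e.g., [5, 6]. The work closest to ours is that of Ferrante, Gouaisbaut and Tarbouriech [1], which also uses a sector condition on the error (see [2]). Their Proposition 4.1 gives matrix inequalities under which an ellipsoid is UGAS for the Krasovskii solutions. Their Proposition 4.2 shows that these inequalities are feasible whenever the unquantized closed-loop matrix is Hurwitz, which is also necessary. The same approach was later used for sampled-data and discrete-time loops [3, 4]. Convergent semidefinite hierarchies for attractors exist for polynomial vector fields [7, 8], but their size grows with the accuracy and they do not cover discontinuous dynamics.

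The estimate of [1] is bounded on compact sets of Hurwitz data. It can therefore exceed the true attractor by an unbounded amount only near the stability boundary or for unbounded data. In this paper we determine the size of the true attractor near generic points of that boundary, and we give a certificate that matches it.

### Contribution

Firstly, Theorem 4.1 gives conditions under which an explicit compact set is UGAS. They add one scalar multiplier for each selected closed-loop mode, and [1, Proposition 4.1] is the case in which no mode is selected. They can be feasible when the closed-loop matrix is not Hurwitz.

Secondly, Theorem 4.2 treats boundary points with one simple imaginary pair whose eigenvector has no zero entry. Under a nondegeneracy condition, needed only if $\gamma=0$, the certified radius and the true radius are both comparable to the root $\rho$ of
$$\zeta\rho=\gamma+\rho^{-1/2},$$
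up to additive constants. On the boundary itself, a compact UGAS set exists if and only if $\gamma<0$. The theorem also bounds from below every estimate that uses only the sector conditions, whatever Lyapunov function it employs.

Thirdly, Theorem 4.3 proves tightness at generic boundary points with a simple zero eigenvalue. The two tightness theorems cover almost every boundary point. We make no tightness claim when several modes are critical at once, and we do not address gain design.

Several ingredients are classical. The number $\gamma$ is what the describing function of a relay predicts [9]. Large cycles near a stability boundary have been studied for nonlinearities of saturation type [10, 11]. Correcting an amplitude by a function of the phase is the method of averaging [12]. Periodic primitives appear in Lyapunov functions for pendulum-like systems [13]. The exponent $2/3$ comes from a stationary phase calculation [14].

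Section 2 collects facts on differential inclusions and Section 3 describes the loop. The main results are in Section 4. Sections 5 and 6 discuss computation and examples.

**Notation.** We write $\mathrm j=\sqrt{-1}$, $s_+=\max(s,0)$, $\operatorname{He}X=X+X^{\mathsf T}$ and $\mathcal E(P)=\{x:x^{\mathsf T}Px\le1\}$. The fractional part of $s$ is $\{s\}$, and $\operatorname{sign}0=0$. The distance from $x$ to $\mathcal A$ is $|x|_{\mathcal A}$, and $\operatorname{rad}\mathcal A=\max_{x\in\mathcal A}|x|$. The mean of a $2\pi$-periodic function $f$ is $\langle f\rangle$. The symbol $\bullet$ denotes a symmetric block. Relations involving derivatives hold almost everywhere.

## 2. Background on differential inclusions

### 2.1 Preliminary definitions

Consider $\dot x\in X(x)$, where $X$ is outer semicontinuous, has nonempty compact convex values, and grows at most linearly. Maximal solutions are complete, and locally uniform limits of solutions are solutions [15]. A solution defined on all of $\mathbb R$ is called *entire*.

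**Definition 2.1.** A compact set $\mathcal A$ is

- *invariant* if no solution starting in it leaves it;
- *attractive* if $|x(t)|_{\mathcal A}\to0$ uniformly over the solutions starting in any given bounded set;
- *UGAS* if it is attractive and all solutions satisfy $|x(t)|_{\mathcal A}\le\alpha(|x(0)|_{\mathcal A})$ for some $\alpha\in\mathcal K_\infty$.

### 2.2 Technical results

**Proposition 2.1** ([1, Proposition 2.1]). A compact, invariant and attractive set is UGAS.

The next fact is standard, and we include its short proof.

**Lemma 2.1.** Suppose that a compact attractive set exists. Let $\mathcal A^*$ be the union of the ranges of the bounded entire solutions. Then $\mathcal A^*$ is the smallest compact UGAS set, and every compact invariant set containing it is UGAS.

*Proof.* Apply attractivity from an initial time tending to $-\infty$. This shows that bounded entire solutions lie in every compact attractive set. They are thus equi-Lipschitz, and $\mathcal A^*$ is compact by the Arzelà–Ascoli theorem. A solution starting in $\mathcal A^*$ is bounded and has a bounded backward extension, so $\mathcal A^*$ is invariant.

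Suppose that solutions $x_k$ start in a bounded set and satisfy $|x_k(t_k)|_{\mathcal A^*}\ge\varepsilon>0$ with $t_k\to\infty$. A subsequence of $x_k(t_k+\cdot)$ converges locally uniformly to a bounded entire solution, which is a contradiction. Hence $\mathcal A^*$ is attractive, and Proposition 2.1 gives both claims. $\square$

## 3. Problem statement

### 3.1 System description

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times n}$. Let $\Delta=(\delta_1,\dots,\delta_n)$ have positive entries. The loop of [1] is
$$\dot x=Ax+BK\,\mathrm q(x),\qquad \mathrm q_i(x)=\delta_i\operatorname{sign}(x_i)\lfloor|x_i|/\delta_i\rfloor .$$
Put $F=A+BK$, $M=BK$ and $\Psi(x)=\mathrm q(x)-x$. The Krasovskii solutions are the solutions of
$$\dot x=Fx+Mv,\qquad v\in\mathcal K[\Psi](x):=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,\{\Psi(\xi):|\xi-x|\le\varepsilon\},\tag{3.1}$$
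where $v(t)$ can be taken measurable. By [1, Lemma 4.2],
$$|v_i|\le\delta_i,\qquad v_i(v_i+x_i)\le0,\qquad i=1,\dots,n.\tag{3.2}$$

**Problem 3.1.** Find a compact UGAS set for (3.1) whose radius is comparable to that of the smallest one.

### 3.2 Modal coordinates

**Definition 3.1.** A *mode* is a simple eigenvalue $\lambda=-\zeta+\mathrm j\omega$ of $F$, with $\zeta\ge0$ and $\omega\ge0$, such that

- its right eigenvector $r$ has no zero entry, and
- all eigenvalues other than $\lambda,\bar\lambda$ have negative real part.

The mode is *oscillatory* if $\omega>0$ and *real* otherwise.

Let $\ell$ be the left (row) eigenvector. For an oscillatory mode take $\ell r=2$. For a real mode take $\ell,r$ real with $\ell r=1$. Set
$$z=\ell x,\qquad y=\Pi x:=x-\operatorname{Re}(rz),\qquad b=\ell M .$$
Then $\Pi$ is the spectral projector of the remaining eigenvalues, and
$$\dot z=\lambda z+bv,\qquad \dot y=Fy+\Pi Mv.\tag{3.3}$$

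Let $\mathcal Y$ be the closure of the set of vectors $\int_0^\infty e^{Ft}\Pi Mv(t)\,dt$ with $|v_i(t)|\le\delta_i$. For each $y_0\in\mathcal Y$ we have
$$y(t)\in e^{Ft}(y(0)-y_0)+\mathcal Y.\tag{3.4}$$
Thus $y$ cannot leave $\mathcal Y$, approaches it uniformly from bounded sets, and lies in it along bounded entire solutions. When $y\in\mathcal Y$,
$$|y_i|\le Y_i,\qquad|\dot y_i|\le L_i,\tag{3.5}$$
where
$$Y_i=\sum_k\delta_k\int_0^\infty|(e^{Ft}\Pi M)_{ik}|\,dt,\qquad L_i=\sum_k\delta_k\Big(|(\Pi M)_{ik}|+\int_0^\infty|(Fe^{Ft}\Pi M)_{ik}|\,dt\Big).$$

Finally, define
$$p_i=\frac{\operatorname{Re}(b_ir_i)}{|r_i|},\qquad\beta=\sum_i\delta_i|b_i|,\qquad
\gamma=\begin{cases}-\dfrac1\pi\sum_i\delta_ip_i&\text{if }\omega>0,\\[2mm] \sum_i\delta_i(-p_i)_+&\text{if }\omega=0.\end{cases}\tag{3.6}$$
For an oscillatory mode, the contributions of different sensors to $\gamma$ can cancel. The conditions (3.2) do not detect this cancellation.

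## 4. Main results

We first split the error into a relay and a ripple of zero mean. Let
$$\sigma(s)=\tfrac12-\{s\},\qquad G_i(s)=\delta_i^2\Big(\tfrac12\{s/\delta_i\}\big(1-\{s/\delta_i\}\big)-\tfrac1{16}\Big).$$
The function $G_i$ is Lipschitz and $|G_i|\le\delta_i^2/16$.

**Lemma 4.1.** Along a solution of (3.1), put $\varphi_i=v_i+\frac{\delta_i}2\operatorname{sign}x_i$. Then $|\varphi_i|\le\delta_i/2$, and $\varphi_i=\delta_i\sigma(x_i/\delta_i)$ whenever $x_i\notin\delta_i\mathbb Z$. Moreover,
$$\frac d{dt}G_i(x_i)=\varphi_i\dot x_i.$$

*Proof.* By (3.2), $v_i\in-\operatorname{sign}(x_i)[0,\delta_i]$, which gives the bound. If $x_i\notin\delta_i\mathbb Z$, then $v_i=\Psi_i(x)$, and both formulas follow by direct calculation. On the set of times where $x_i\in\delta_i\mathbb Z$, the derivatives of $x_i$ and of $G_i(x_i)$ vanish almost everywhere. The last formula therefore holds there too. $\square$

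Fix an oscillatory mode and a number $R$ with
$$R>\beta/\omega,\qquad R\ge\max_i\delta_i/|r_i|.\tag{4.1}$$
Define
$$\epsilon_i=\sqrt{\frac{\delta_i}{|r_i|R}},\qquad\kappa=\frac{\zeta R+\beta}{\omega R-\beta},\qquad\kappa_i=\kappa+\frac{L_i}{|r_i|(\omega R-\beta)}+\frac{\epsilon_i^2(1+\kappa)}8,$$
$$\eta=\beta\kappa+\sum_i\delta_i|b_i|\Big(\frac{\epsilon_i}3+\frac{Y_i}{|r_i|R}+\frac{\kappa_i}\pi\ln\frac4{\epsilon_i}\Big),\qquad D=\frac{2\beta+\pi\eta}\omega.\tag{4.2}$$
For all large $R$,
$$\eta\le C\,(R^{-1/2}+\zeta\ln R).\tag{4.3}$$

Write $z=ae^{\mathrm j\theta}$ with $a=|z|$, and put $g_i(\theta)=\operatorname{Re}(b_ie^{-\mathrm j\theta})$. By (3.3),
$$\dot a=-\zeta a+\sum_ig_iv_i,\qquad|\dot\theta-\omega|\le\beta/a .$$
While $a\ge R$ we have $\dot\theta\ge\omega-\beta/R>0$, so $\theta$ can serve as the independent variable. A prime denotes $d/d\theta$. Since $\omega a'-\dot a=a'(\omega-\dot\theta)$, we get
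$$|a'|\le\kappa a,\qquad\Big|\omega a'+\zeta a-\sum_ig_iv_i\Big|\le\beta\kappa.\tag{4.4}$$

**Lemma 4.2.** There are explicit locally Lipschitz functions $W_\pm$ on $\{x:|z|\ge R\}$, with $|W_\pm-a|\le D$, such that
$$\omega W_+'\le-\zeta a+\gamma+\eta,\qquad\omega W_-'\ge-\zeta a+\gamma-\eta\tag{4.5}$$
along every piece of a solution on which $a\ge R$ and (3.5) hold. The same is true if $Y_i,L_i$ are replaced throughout by larger numbers.

*Proof.* Let $c_i=\cos(\theta+\arg r_i)$ and $s_i=\sin(\theta+\arg r_i)$. Then $x_i=|r_i|ac_i+y_i$, and hence
$$\frac{x_i'}{|r_i|a}=-s_i+d_i,\qquad|d_i|\le\kappa+\frac{L_i}{|r_i|(\omega R-\beta)} .$$
Introduce
$$\bar v_i=-\frac{\delta_i}2\operatorname{sign}c_i,\qquad h_i=\frac{s_i}{\max(s_i^2,\epsilon_i^2)},\qquad\chi_i=1-h_is_i=\Big(1-\frac{s_i^2}{\epsilon_i^2}\Big)_+,\qquad\Gamma_i=\frac{h_iG_i(x_i)}{|r_i|a}.$$
For any $C^1$ function $g(\theta)$, Lemma 4.1 gives the identity
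$$g(v_i-\bar v_i)+(g\Gamma_i)'=g\chi_i\varphi_i+\frac{\delta_i}2g(\operatorname{sign}c_i-\operatorname{sign}x_i)+gh_i\varphi_id_i+\frac{G_i(x_i)}{|r_i|a}\Big((gh_i)'-gh_i\frac{a'}a\Big).\tag{4.6}$$
We note for later use that (4.6) holds for any choice of $\epsilon_i\in(0,1]$.

The signs of $c_i$ and $x_i$ can differ only if $|r_ic_i|R\le Y_i$. So if $|g|,|g'|\le1$, the right side of (4.6) has modulus at most $\delta_iw_i(\theta)$, where
$$w_i=\frac{\chi_i}2+\mathbf 1_{\{|r_ic_i|R\le Y_i\}}+\frac{\epsilon_i^2}{16}|h_i'|+\frac{\kappa_i}2|h_i| .$$
We estimate the four means.

- The substitution $s_i=\epsilon_iu$ gives $\langle\chi_i\rangle\le\frac{2\epsilon_i}\pi\int_0^1\sqrt{1-u^2}\,du=\epsilon_i/2$.
- Since $\frac2\pi\arcsin u\le u$ on $[0,1]$, the indicator has mean at most $Y_i/(|r_i|R)$.
- On a quarter period, $|h_i|$ rises from $0$ to $1/\epsilon_i$ and then falls to $1$. Hence $\langle|h_i'|\rangle\le4/(\pi\epsilon_i)$.
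- With $u=1+\sqrt{1-\epsilon_i^2}\in[1,2]$, we have $\langle|h_i|\rangle=\frac2\pi\big(\frac1u+\ln\frac u{\epsilon_i}\big)\le\frac2\pi\ln\frac4{\epsilon_i}$.

Since $\frac14+\frac1{4\pi}<\frac13$, the function $w=\beta\kappa+\sum_i\delta_i|b_i|w_i$ satisfies $\langle w\rangle\le\eta$.

Let $f=\sum_ig_i\bar v_i$. Each $g_i$ is $p_ic_i$ plus a multiple of $s_i$, so $\langle f\rangle=\gamma$. Also $\langle|f|\rangle\le\beta/\pi$. Let $J_\pm(\theta)$ be the periodic primitive of $f-\gamma\pm(w-\langle w\rangle)$ with $\max J_\pm=-\min J_\pm$. Its variation over a period is at most $4\beta+4\pi\eta$, so $|J_\pm|\le\beta+\pi\eta$. Define
$$W_\pm=a+\frac1\omega\Big(\sum_ig_i\Gamma_i-J_\pm\Big).\tag{4.7}$$
We have $\sum_i|g_i\Gamma_i|\le\beta/16$, so $|W_\pm-a|\le D$. Since $|g_i|,|g_i'|\le|b_i|$, relations (4.4) and (4.6) give
$$\Big|\Big(\omega a+\sum_ig_i\Gamma_i\Big)'+\zeta a-f\Big|\le w .$$
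Subtracting $J_\pm'$ yields (4.5). $\square$

### 4.1 Stability analysis

**Definition 4.1.** An oscillatory mode is *admissible* if some $R$ satisfies (4.1) and
$$\zeta R>\gamma+\eta.\tag{4.8}$$
Having chosen such an $R$, set $U=0$ for $|z|\le R$ and $U=(W_+-R-D)_+$ for $|z|\ge R$. Define
$$\hat R=R+2D,\qquad\mathcal D=\{x:\Pi x\in\mathcal Y,\ U(x)=0\}.$$
A real mode is *admissible* if $\zeta>0$. In that case define
$$\hat R=\max\Big\{\frac\gamma\zeta,\ \max_i\frac{Y_i}{|r_i|}\Big\},\qquad\mathcal D=\{x:\Pi x\in\mathcal Y,\ |z|\le\hat R\}.$$

By (4.3), every mode with $\zeta>0$ is admissible. So is an oscillatory mode with $\zeta=0$ and $\gamma<0$.

**Proposition 4.1.** For an admissible mode, $\mathcal D$ is compact and UGAS for (3.1), and $|z|\le\hat R$ on $\mathcal D$.

*Proof.* Let the mode be oscillatory. The bound $|W_+-a|\le D$ shows that $U$ is well defined and continuous, and that $U=0$ implies $a\le\hat R$. Hence $\mathcal D$ is compact. Where $U>0$ and (3.5) holds, (4.5) gives
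$$\dot U\le-(\zeta R-\gamma-\eta)\Big(1-\frac\beta{\omega R}\Big)<0.\tag{4.9}$$
Together with (3.4), this proves invariance. It also shows that bounded entire solutions lie in $\mathcal D$, since otherwise $U$ would be unbounded in backward time.

By Lemma 2.1, it remains to find some compact attractive set. Increase $Y_i,L_i$ slightly, so that (4.8) still holds. By (3.4), solutions from a bounded set satisfy the enlarged bounds (3.5) after a common time. By (4.9), the corresponding function $U$ vanishes on them after a further common time. They then lie in a fixed ball, as required.

Now let the mode be real. If $y\in\mathcal Y$ and $|z|>\hat R$, then $x_i$ has the sign of $r_iz$. By (3.2),
$$\frac d{dt}|z|=-\zeta|z|-\sum_ip_i|v_i|\le-\zeta|z|+\gamma\le-\zeta(|z|-\hat R).$$
So $\mathcal D$ is invariant and contains every bounded entire solution. A compact attractive set exists because $F$ is Hurwitz and $v$ is bounded. Lemma 2.1 applies again. $\square$

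In the next statement, a subscript $\lambda$ marks the objects attached to the mode $\lambda$. We put $Z_\lambda=\operatorname{Re}(\ell_\lambda^*\ell_\lambda)$, so that $x^{\mathsf T}Z_\lambda x=|z_\lambda|^2$.

**Theorem 4.1.** Let $\mathcal M$ be a set of admissible modes, possibly empty. Suppose that there are a symmetric $P>0$, diagonal $S_1,S_2\ge0$, and scalars $\tau>0$ and $\mu_\lambda\ge0$ such that
$$\begin{bmatrix}\operatorname{He}(PF)+\tau P-\sum_{\lambda\in\mathcal M}\mu_\lambda Z_\lambda&PM-S_2\\\bullet&-S_1-2S_2\end{bmatrix}\le0,\qquad\Delta^{\mathsf T}S_1\Delta+\sum_{\lambda\in\mathcal M}\mu_\lambda\hat R_\lambda^2\le\tau.\tag{4.10}$$
Then
$$\mathcal A=\mathcal E(P)\cap\bigcap_{\lambda\in\mathcal M}\mathcal D_\lambda$$
is UGAS for (3.1).

*Proof.* Let $V=x^{\mathsf T}Px$. Evaluate the matrix inequality at $(x,v)$ and use (3.2). On $\bigcap_\lambda\mathcal D_\lambda$ this gives
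$$\dot V+\tau V\le\sum_\lambda\mu_\lambda|z_\lambda|^2+v^{\mathsf T}S_1v+2v^{\mathsf T}S_2(v+x)\le\tau.\tag{4.11}$$
Thus $\mathcal A$ is invariant. A compact attractive set exists, by (4.11) if $\mathcal M$ is empty and by Proposition 4.1 otherwise. A bounded entire solution lies in every $\mathcal D_\lambda$, so (4.11) forces $V\le1$ along it. Hence $\mathcal A^*\subset\mathcal A$, and Lemma 2.1 applies. $\square$

Taking $\mathcal M=\emptyset$ recovers [1, Proposition 4.1]. We next show that one admissible mode suffices for feasibility, whether or not $F$ is Hurwitz.

From now on we normalize $r$ by $\max_\theta|\operatorname{Re}(re^{\mathrm j\theta})|=1$. We call $\mathsf d=(A,B,K,\Delta)$ the *data*. Near data that have a mode, $\lambda,r,\ell,\Pi$ can be chosen continuously, and $e^{Ft}\Pi$ decays exponentially at a uniform rate. The letter $C$ denotes constants that are uniform on such a neighborhood, restricted to $\zeta\ge0$. The estimate (4.3) is uniform in this sense.

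**Proposition 4.2.** If $\lambda$ is admissible, then (4.10) with $\mathcal M=\{\lambda\}$ has a solution with
$$\operatorname{rad}\mathcal E(P)\le\hat R+C\sqrt{1+\hat R}.$$

*Proof.* Fix $\tau>0$ smaller than the decay rate of $e^{Ft}\Pi$, and let
$$P_2=\int_0^\infty e^{2\tau t}(e^{Ft}\Pi)^{\mathsf T}e^{Ft}\Pi\,dt .$$
Then $\operatorname{He}(P_2F)+2\tau P_2\le0$ and $|y|^2\le Cx^{\mathsf T}P_2x$. For all $x,v$ and $s>0$, Young's inequality gives
$$2x^{\mathsf T}P_2(Fx+Mv)+\tau x^{\mathsf T}P_2x\le\frac{v^{\mathsf T}M^{\mathsf T}P_2Mv}\tau,\qquad2x^{\mathsf T}Z(Fx+Mv)\le s\tau|z|^2+\frac{|bv|^2}{s\tau}.$$
So the positive definite matrix $Q=Z+P_2/s$ satisfies, with a uniform $C_0>0$,
$$2x^{\mathsf T}Q(Fx+Mv)+\tau x^{\mathsf T}Qx\le\tau\big((1+s)|z|^2+C_0|v|^2/s\big).$$
Put $\Lambda=(1+s)\hat R^2+C_0|\Delta|^2/s$. Then
$$P=\frac Q\Lambda,\qquad\mu=\frac{(1+s)\tau}\Lambda,\qquad S_1=\frac{\tau C_0}{s\Lambda}I,\qquad S_2=0$$
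solve (4.10). Choose $s=1/(1+\hat R)$. On $\mathcal E(P)$ we then have $|z|\le\sqrt\Lambda\le\hat R+C$ and $|y|\le C\sqrt{s\Lambda}\le C\sqrt{1+\hat R}$. $\square$

### 4.2 Tightness for an oscillatory mode

We compare three radii:

- $\varrho^*=\operatorname{rad}\mathcal A^*$, with $\varrho^*=\infty$ if there is no compact UGAS set;
- $\varrho_{\rm cert}$, the infimum of $\operatorname{rad}\mathcal E(P)$ over all certificates of Theorem 4.1;
- $\varrho_{\rm sec}$, the supremum of $\limsup_{t\to\infty}|x(t)|$ over all trajectories of $\dot x=Fx+Mv$ in which $v$ is subject only to (3.2).

Always $\varrho^*\le\varrho_{\rm cert}$. Any estimate that uses only (3.2), including that of [1] and the bounded-disturbance estimates, has radius at least $\varrho_{\rm sec}$.

Fix data $\mathsf d_0$ that have an oscillatory mode with $\zeta=0$. A subscript $0$ denotes values at $\mathsf d_0$. For nearby data with $\zeta\ge0$, let $\rho$ be the unique positive root of
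$$\zeta\rho=\gamma+\rho^{-1/2}.$$
No root exists when $\zeta=0$ and $\gamma\ge0$, and we then put $\rho=\infty$. The case $\gamma_0=0$ needs the following condition.

**(G)** At $\mathsf d_0$, the numbers $\nu_i=|r_i|/\delta_i$ are pairwise distinct and the $p_i$ are not all zero.

The next lemma shows that the ripple alone can sustain a large oscillation.

**Lemma 4.3.** Assume $\gamma_0=0$ and (G). Let $\mathsf d_k\to\mathsf d_0$ with $\zeta_k\ge0$, and let $R_k\to\infty$ with $R_k/\rho_k\to0$. Then, for infinitely many $k$, the system with data $\mathsf d_k$ has a solution with $y(t)\in\mathcal Y$ and $|z(t)|>R_k$ for all $t\ge0$.

*Proof.* We drop the index $k$, and $o(1)$ refers to $k\to\infty$. The definition of $\rho$ gives
$$\zeta R=o(1),\qquad\gamma-\zeta a\ge-o(R^{-1/2})\quad\text{for }a\le2R.\tag{4.12}$$
In particular $\kappa=O(1/R)$. So $|a'|\le C_1$ while $R\le a\le2R$, for a constant $C_1$.

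*Step 1: the fast state.* Let
$$\bar y(\theta)=\int_0^\infty e^{Ft}\Pi M\bar v(\theta-\omega t)\,dt\in\mathcal Y .$$
This function solves $\omega\bar y'=F\bar y+\Pi M\bar v$, and $\bar y(\theta+\pi)=-\bar y(\theta)$. Consider a solution of (3.1) that starts at $\theta=0$ with $y=\bar y(0)$, for as long as $a\ge R$.

We have $\sup|\Gamma_i|=o(1)$ and $\langle w_i\rangle=o(1)$. Hence (4.6) gives
$$\int_Ig\,(v_i-\bar v_i)\,d\theta=o(1)\tag{4.13}$$
uniformly over intervals $I$ of length at most $2\pi$ and over weights with $|g|,|g'|\le1$ on $I$. Also $\omega y'-\dot y=y'(\omega-\dot\theta)=O(1/R)$, so
$$y(\theta)-\bar y(\theta)=\frac1\omega\int_0^\theta e^{F(\theta-u)/\omega}\,\Pi\big[M(v-\bar v)+O(1/R)\big]\,du .$$
Split this integral into intervals of length at most $2\pi$ and apply (4.13) on each. The kernel and its derivative decay exponentially, so the bounds sum geometrically. Therefore $y-\bar y=o(1)$, uniformly in $\theta$.

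*Step 2: one revolution.* Consider an interval between consecutive multiples of $2\pi$, and relabel it $[0,2\pi]$. Suppose that $a(0)=R+s$, where $s$ lies in a fixed compact subset of $(2\pi C_1,\infty)$. Then $R<a<2R$ on this interval. By (4.4), (4.12) and (4.13),
$$a(\theta)=R+s+\bar a(\theta)+o(1),\qquad\bar a(\theta):=\frac1\omega\int_0^\theta(f-\gamma).\tag{4.14}$$
The function $\bar a$ is $\pi$-periodic, because $f$ is $\pi$-periodic with mean $\gamma$. In particular, $a(2\pi)=a(0)+o(1)$.

To find the next term, fix $N\ge1$ and integrate (4.6) with $g=g_i$ and the wider cutoff $\epsilon_i=N\sqrt{2/(\nu_iR)}$. The boundary term and the term containing $h_i'$ are at most $C/(R\epsilon_i)$. All other terms, except $g_i\chi_i\varphi_i$, contribute $O(R^{-1}\ln R)$. With (4.4) and (4.12) we obtain
$$\omega\big(a(2\pi)-a(0)\big)\ge\sum_i\int_0^{2\pi}g_i\chi_i\varphi_i\,d\theta-\frac{C_2/N+o(1)}{\sqrt R},\tag{4.15}$$
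where $C_2$ does not depend on $N$ or $s$.

*Step 3: the turning points.* We may fix the phase of $r$ at the outset so that no $s_i$ vanishes at $\theta=0$ for the data $\mathsf d_0$. Then $\chi_i$ is supported near two interior points of $[0,2\pi]$, at which $c_i=\pm1$.

Let $\theta_i$ be the point with $c_i=1$, and put $\theta=\theta_i+u\sqrt{2/(\nu_iR)}$. For $|u|\le N+1$, Step 1 and (4.14) give
$$g_i=p_i+o(1),\qquad\chi_i=(1-u^2/N^2)_++o(1),\qquad x_i/\delta_i=\nu_is+\psi_i-u^2+o(1),$$
where $\psi_i=\nu_i(R+\bar a(\theta_i))+\bar y_i(\theta_i)/\delta_i$.

At the other point, the symmetries of $\bar a$ and $\bar y$ give the same expansions with the signs of $g_i$ and $x_i$ reversed. Since $\sigma$ is odd off the integers, the two points contribute equally to leading order.

The jumps of $\sigma$ do not affect the limit. Indeed, the set of $|u|\le N+1$ for which $\xi-u^2$ is within $\varepsilon$ of an integer has measure $O_N(\sqrt\varepsilon)$, uniformly in $\xi$.

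Pass to a subsequence on which each $\psi_i$ converges modulo $1$. We obtain
$$\sqrt R\sum_i\int_0^{2\pi}g_i\chi_i\varphi_i\,d\theta=\Theta(s)+o(1),\qquad\Theta(s)=\sum_i2p_i\delta_i\sqrt{2/\nu_i}\;H_N(\nu_is+\psi_i),\tag{4.16}$$
where the constants in $\Theta$ take their limiting values and
$$H_N(\xi)=\int_{-N}^N\Big(1-\frac{u^2}{N^2}\Big)\sigma(\xi-u^2)\,du .$$

*Step 4: $\Theta$ takes positive values.* The function $H_N$ is continuous and $1$-periodic, and it has mean zero. Its first Fourier coefficient is
$$\frac1{2\pi\mathrm j}\int_{-N}^N\Big(1-\frac{u^2}{N^2}\Big)e^{-2\pi\mathrm ju^2}\,du .$$
Integration by parts shows that the part containing $u^2/N^2$ is $O(1/N)$. By Fresnel's integral, the modulus of the coefficient tends to $1/(2\sqrt2\,\pi)$ as $N\to\infty$.

Let $\nu$ be the smallest $\nu_i$ with $p_i\ne0$. By (G), the frequency $\nu$ occurs in exactly one summand of the almost periodic function $\Theta$. So for all large $N$, the mean value of $\Theta(s)e^{-2\pi\mathrm j\nu s}$ has modulus at least $4c$, with $c>0$ independent of $N$. Since $\Theta$ has mean zero, the mean of $\Theta_+$ is half that of $|\Theta|$, hence at least $2c$.

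Fix $N$ so large that also $C_2/N<c/2$. There is then an interval $[s^-,s^+]$, with $s^+>s^->2\pi C_1$, on which $\Theta\ge c$.

*Step 5: a barrier.* Start the solution with $a=R+s^-$, and let $k$ be large. A revolution that begins with $a=R+s$, $s\ge s^-$, stays in $a>R$. It also ends with $a\ge R+s^-$:

- if $s\le s^+$, the amplitude increases, by (4.15) and (4.16);
- if $s^+\le s\le s^++2\pi C_1$, it changes by $o(1)$, by (4.14);
- if $s\ge s^++2\pi C_1$, it cannot fall below $R+s^+$, because $|a'|\le C_1$ on $[R,2R]$.

Induction over the revolutions completes the proof. $\square$

**Theorem 4.2.** Let $\mathsf d_0$ have an oscillatory mode with $\zeta=0$.

**(a)** If $\gamma_0=0$, assume (G). For all data near $\mathsf d_0$ with $\zeta\ge0$,
$$C^{-1}(1+\rho)\le1+\varrho^*\le1+\varrho_{\rm cert}\le C(1+\rho).$$
In particular, the system with data $\mathsf d_0$ has a compact UGAS set if and only if $\gamma_0<0$.

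**(b)** As $\mathsf d\to\mathsf d_0$ with $\zeta>0$, both $\zeta\varrho^*$ and $\zeta\varrho_{\rm cert}$ tend to $(\gamma_0)_+$.

**(c)** In the same limit, $\liminf\zeta\varrho_{\rm sec}\ge\gamma_0+\beta_0/\pi$.

*Proof. Upper bounds.* Let $\rho<\infty$, and take $R=C_3(1+\rho)$ with $C_3$ large. With the constant $C$ of (4.3),
$$\zeta R-C\zeta\ln R\ge\zeta R/2\ge\zeta\rho=\gamma+\rho^{-1/2}>\gamma+CR^{-1/2}.$$
So (4.8) holds, and $\hat R=R+O(\ln R)$. Proposition 4.2 gives the upper bound in (a).

For (b), take $R=((\gamma_0)_++\varepsilon)/\zeta$ with $\varepsilon>0$. Then $\eta\to0$, so (4.8) holds near $\mathsf d_0$. Proposition 4.2 gives $\limsup\zeta\varrho_{\rm cert}\le(\gamma_0)_++\varepsilon$.

*A trapping argument.* If a trajectory satisfies $y\in\mathcal Y$ and $a>R$ for all time, then $\theta\to\infty$. By the normalization of $r$,
$$\limsup_{t\to\infty}|x(t)|\ge R-C.\tag{4.17}$$
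For a solution of (3.1), this implies $\varrho^*\ge R-C$.

Suppose that $|W-a|\le D$ for $a\ge R$, and that $W'>0$ whenever $R<a<R+2D+1$. Then $W$ cannot cross the interval $(R+D,R+D+1)$ downward. So a trajectory starting with $y=0$ and $W\ge R+D+1$ never reaches $a=R$, and it satisfies (4.17).

*Lower bounds in (a) and (b).* Let $\gamma_0>0$, and apply the trapping argument to $W_-$. If $\zeta>0$, (4.5) shows that it applies near $\mathsf d_0$ with $R=(\gamma_0-\varepsilon)/\zeta$, for any $\varepsilon\in(0,\gamma_0)$. This completes (b), whose lower bound is trivial when $\gamma_0\le0$. If $\zeta=0$, the argument applies for every large $R$, so $\varrho^*=\infty$. Since $\zeta\rho\to\gamma_0$ along data with $\zeta>0$, (a) follows in this case.

If $\gamma_0<0$, then $\rho\le\gamma^{-2}$ is bounded and the lower bound in (a) is trivial.

Let $\gamma_0=0$. If the lower bound in (a) failed, there would be data $\mathsf d_k\to\mathsf d_0$ with $k(1+\varrho_k^*)<1+\rho_k$. Apply Lemma 4.3 with $R_k=\sqrt k\,(1+\varrho_k^*)$. By (4.17), $\varrho_k^*\ge R_k-C$ for infinitely many $k$, which is impossible.

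*Proof of (c).* We may assume $\gamma_0+\beta_0/\pi>0$. Fix a small $\varepsilon>0$. Drive $\dot x=Fx+Mv$ with the piecewise constant input
$$\tilde v_i(\theta)=\begin{cases}-\delta_i\operatorname{sign}c_i&\text{if }g_ic_i<0\text{ and }|c_i|\ge\varepsilon,\\0&\text{otherwise.}\end{cases}$$
This input satisfies (3.2) when $y\in\mathcal Y$ and $|r_i|a\varepsilon\ge Y_i+\delta_i$ for all $i$. Let $\tilde f=\sum_ig_i\tilde v_i$. Using $u_+=(|u|+u)/2$, we find
$$\langle\tilde f\rangle\ge\sum_i\delta_i\big\langle(-g_i\operatorname{sign}c_i)_+\big\rangle-\beta\varepsilon=\frac1\pi\sum_i\delta_i(|b_i|-p_i)-\beta\varepsilon=\gamma+\frac\beta\pi-\beta\varepsilon .$$
The function $W=a-\omega^{-1}\int_0^\theta(\tilde f-\langle\tilde f\rangle)$ is within $C$ of $a$. The estimate (4.4) uses only $|v_i|\le\delta_i$, so
$$\omega W'\ge-\zeta a+\langle\tilde f\rangle-\beta\kappa .$$
Take $\zeta R=\gamma_0+\beta_0/\pi-(\beta_0+1)\varepsilon$. Then $R\to\infty$ and $\kappa\to0$, so the trapping argument applies near $\mathsf d_0$. It gives $\varrho_{\rm sec}\ge R-C$. Letting $\varepsilon\to0$ proves (c). $\square$

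**Remark 4.1.** We have $|\gamma_0|\le\beta_0/\pi$. If $\gamma_0>0$, then (b) and (c) give
$$\liminf\frac{\varrho_{\rm sec}}{\varrho_{\rm cert}}\ge1+\frac{\beta_0}{\pi\gamma_0}\ge2 .$$
If $\gamma_0\le0$, this ratio tends to infinity, except possibly when every $b_ir_i$ is real and nonnegative at $\mathsf d_0$.

### 4.3 Tightness for a real mode

For a slow real mode, the lower bound comes from equilibria.

**Theorem 4.3.** Let $\mathsf d_0$ have the mode $\lambda=0$. Assume that, at $\mathsf d_0$, $A$ is invertible and the numbers $r_i/\delta_i$ are linearly independent over $\mathbb Q$. As $\mathsf d\to\mathsf d_0$ with $\zeta>0$, both $\zeta\varrho^*$ and $\zeta\varrho_{\rm cert}$ tend to $\gamma_0$. If all $p_i$ are positive at $\mathsf d_0$, then $\varrho_{\rm cert}$ stays bounded.

*Proof.* We have $\hat R\le\max(\gamma/\zeta,C)$. If all $p_i$ are positive, then $\gamma=0$ near $\mathsf d_0$. Proposition 4.2 therefore gives both upper bounds.

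For the lower bound, let $0<\varepsilon<\gamma_0$. The supremum of $bv$ over the open box
$$\mathcal B=\{v:0<-v_i\operatorname{sign}r_i<\delta_i\text{ for all }i\}$$
equals $\gamma$. So there is a ball, centered at some $v^\circ$, whose points satisfy $v\in\mathcal B$ and $bv>\gamma_0-\varepsilon$ for all data near $\mathsf d_0$.

Let $\varepsilon'>0$. By Kronecker's theorem, at $\mathsf d_0$ the line $\mathbb Rr$ is dense modulo the lattice $\prod_i\delta_i\mathbb Z$. Hence some segment $\{sr:|s|\le S\}$ is $\varepsilon'/2$-dense. For nearby data, the segment with the same $S$ is $\varepsilon'$-dense modulo the corresponding lattice. So there is a lattice point
$$\xi=F^{-1}Av^\circ+sr+e,\qquad|s|\le S,\quad|e|\le\varepsilon'.$$
Put
$$v=A^{-1}F\xi=v^\circ+A^{-1}(Fe-\zeta sr),\qquad x=\xi-v .$$
If first $\varepsilon'$ and then $\zeta$ are small enough, $v$ lies in the chosen ball. Moreover $Fx+Mv=F\xi-Av=0$. By (3.3), $\zeta z=bv>\gamma_0-\varepsilon$ and $y\in\mathcal Y$.

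For small $\zeta$, therefore, $x_i$ has the sign of $r_i$ and $|x_i|>\delta_i$. Since $v\in\mathcal B$ and $x+v$ is a lattice point, $\mathrm q(x)=x+v$. Thus $x$ is an equilibrium of (3.1), and $\varrho^*\ge(\gamma_0-\varepsilon)/\zeta-C$. $\square$

**Remark 4.2.** Use $(F,B,K,\Delta)$ as coordinates on the data. The boundary of the Hurwitz matrices is a semialgebraic hypersurface. Off a subset of lower dimension, $F$ has a mode with $\zeta=0$. For each such $F$, the remaining hypotheses of Theorem 4.2 or 4.3, and the conditions $p_i\ne0$, hold for almost every $(B,K,\Delta)$. So $(1+\varrho_{\rm cert})/(1+\varrho^*)$ is bounded on the Hurwitz data near almost every boundary point.

## 5. Numerical issues

Theorem 4.1 is applied in three steps.

1. For each selected mode, compute $r,\ell,Y_i,L_i$. Any upper bounds on $Y_i$ and $L_i$ may be used.
2. If the mode is oscillatory, increase $R$ until the scalar inequality (4.8) holds. By (4.3), this terminates whenever $\zeta>0$ or $\gamma<0$.
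3. For fixed $\tau$, solve (4.10), which is linear in $P,S_1,S_2$ and the $\mu_\lambda$.

The matrix inequality has size $2n$, as in [1], and there are at most $n$ additional scalar variables. Its size does not depend on how many quantization cells the attractor meets. Since $\mu_\lambda=0$ is allowed, the optimal value of any size criterion on $P$ is at least as good as in [1]. The proof of Proposition 4.2 also shows that $\tau$ is no longer limited by the decay rate of the selected mode.

## 6. Numerical examples

**Example 6.1.** The first example of [1] has
$$A=\begin{bmatrix}0&1\\0.5&0.5\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad K=\begin{bmatrix}-0.3491&-0.7022\end{bmatrix},\qquad\Delta=(1,1).$$
There is a real mode with $\zeta=0.0513$. Proposition 4.1 does not need a normalized eigenvector, so take $r=B$. Then $b=K$, $\mathcal Y=\{0\}$ and $\gamma=1.0513$. Hence the segment
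$$\{(s,s):|s|\le1.0513/0.0513\approx20.49\}$$
is UGAS. The ellipse reported in [1] extends to about $\pm(20.72,20.72)$, and $\pm(20,20)$ are equilibria.

**Example 6.2.** Let
$$A=\begin{bmatrix}-0.1-\zeta&-0.8\\0.9&0.2-\zeta\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad K=\begin{bmatrix}0.1&-0.2\end{bmatrix},\qquad\delta_2=0.1,$$
with $0\le\zeta\le0.01$. The plant is unstable. The closed loop has the mode $\lambda=-\zeta+\mathrm j$, with $r=(1,-\mathrm j)$, $\ell=(1,\mathrm j)$ and $\Pi=0$. We find
$$p=(0.1,-0.2),\qquad\gamma=\frac{0.02-0.1\delta_1}\pi,\qquad\beta=\sqrt2\,(0.1\delta_1+0.02).$$
Theorem 4.2 gives the following behavior as $\zeta\to0$. Condition (G) holds in the middle row, where $\nu_1=5$ and $\nu_2=10$.

| $\delta_1$ | $\pi\gamma$ | $\varrho^*$ and $\varrho_{\rm cert}$ | any estimate using only (3.2) |
|---|---|---|---|
| $1$ | $-0.08$ | bounded | at least $0.028/\zeta$ |
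| $0.2$ | $0$ | of order $\zeta^{-2/3}$ | at least $0.018/\zeta$ |
| $0.1$ | $0.01$ | $\sim0.01/(\pi\zeta)\approx0.0032/\zeta$ | at least $0.016/\zeta$ |

For $\delta_1=1$, take $R=9$. Then $\eta$ is affine in $\zeta$, with $\eta<0.0245$ at $\zeta=0$ and $\eta<0.0277$ at $\zeta=0.01$. Since $\gamma<-0.0254$, inequality (4.8) holds on the whole range, and $\hat R<10$. So the disc of radius $10$ contains an explicit UGAS set for every $\zeta\in[0,0.01]$. At $\zeta=0$ the conditions of [1] are infeasible.

The table also shows that refining the first sensor can enlarge the attractor by an unbounded factor. Consequently, no estimate that is nondecreasing in the steps $\delta_i$ can have the correct order in the first row.

## 7. Conclusion

We extended the stability conditions of [1] by using the fact that the quantization error is a relay plus a periodic ripple of zero mean. The new conditions have the same size, are never more conservative, and certify some loops whose unquantized dynamics are only marginally stable. Near almost every point of the stability boundary they give the radius of the smallest UGAS set up to constants, and they give its leading coefficient when the radius grows like $\zeta^{-1}$. Tight estimates for several simultaneously critical modes, and the use of $\gamma$ in the design of $K$ and $\Delta$, are left open.
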